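# Stochastic Mirror Descent without Coherence: Generic Convergence to Local Minimizers under Tame Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational coherence ensures that the last iterate of stochastic mirror descent (SMD) reaches a global minimizer. We determine what the algorithm does on a generic problem without it. Fix a compact convex semialgebraic feasible set and a continuous, strongly convex regularizer that is definable in an o-minimal structure. The Euclidean, entropic and von Neumann regularizers all qualify. We prove that, for almost every polynomial perturbation (of a suitable fixed degree) of any smooth objective, the last iterate converges with probability 1 to a *strict local minimizer*. We assume the usual step-sizes, Lipschitz gradient samples with square-integrable bounds, and dual iterates that have densities. The result covers saddle points on flat and curved parts of the boundary, where the dual iterates diverge. For these problems, SMD is globally convergent if and only if every local minimizer is global.

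## 1 Introduction

Zhou, Mertikopoulos, Bambos, Boyd and Glynn [19, 20] showed that the last iterate of SMD converges almost surely to the solution set of any *variationally coherent* problem. Coherence asks that $\langle\nabla g(x),x-x^*\rangle>0$ for every solution $x^*$ and every non-solution $x$. Their aim was to find which hypotheses global convergence really needs. Coherence is still restrictive: it makes the solution set convex and excludes all saddle points. The weakest condition one could hope for is that every local minimizer be global.

For stochastic gradient descent, the route to such a condition is saddle avoidance. This goes back to Pemantle [16], and it was extended to subgradient methods on generic definable problems in [3, 7]. For mirror descent, the avoidance theorems of Lee et al. [11], Panageas et al. [15] and Qiu et al. [17] concern saddles inside the open domain of the regularizer. Boundary results are available for multiplicative weights on products of simplices [10, 14], using the explicit form of that update.

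Other recent work concerns stationarity. Liu et al. [12] treat unconstrained dual averaging. Ding and Toh [8] obtain subsequential stationarity of interior mirror dynamics after a random perturbation. Anagnostides et al. [2] prove convergence to a stationary point for Euclidean regularization of analytic objectives on polytopes, and show that convergence can fail in general. The iterates can fail to converge even on convex problems [5].

The main difficulty lies at the boundary. When the iterates approach a point with nonzero gradient, the dual variable escapes to infinity, so the mean dual dynamics have no equilibrium to linearize. On a curved boundary, the instability is only polynomial in time and the mirror map increasingly damps the noise. On sets such as the density matrices, flat and curved directions are coupled and evolve on different time scales.

**Our Contributions.** For a semialgebraic feasible set, a definable regularizer and a generic smooth objective, we show that SMD converges almost surely to a strict local minimizer under the sampling assumptions of Section 2 (Theorem 4.4). In this setting, absence of spurious local minimizers is necessary and sufficient for global convergence (Corollary 4.5). On polytopes and strictly convex sets, linear perturbations suffice for genericity.

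The central result is an avoidance theorem that applies on the boundary (Theorem 4.3). We construct coordinates at dual infinity in which SMD becomes a two-time-scale recursion. We then show that two runs driven by the same samples separate with high probability, however small their initial displacement in an unstable direction. To our knowledge, boundary avoidance was not previously known for general mirror maps or on curved domains.

The results are asymptotic and give no rate; exponential transients occur already in potential games [1]. They also do not contain the theorem of [19], which allows non-generic coherent objectives on arbitrary compact convex sets.

## 2 Setup and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. By working in its affine hull, we may assume it has nonempty interior. Norms are Euclidean. The problem is

$$\text{minimize } g(x)=\mathbb E[G(x;\xi)]\quad\text{over } x\in\mathcal X. \tag{Opt}$$

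A point $\bar x$ is *stationary* if $-\nabla g(\bar x)$ belongs to the normal cone $\mathrm{NC}(\bar x)$ of $\mathcal X$.

**Assumption 1.** $g$ is $C^\infty$ on $\mathbb R^d$, and $\mathbb E\nabla G(x;\xi)=\nabla g(x)$ on $\mathcal X$. The supremum norm and Lipschitz constant of $\nabla G(\cdot;\xi)$ on $\mathcal X$ are at most $\ell(\xi)$, where $\ell\ge1$ and $\mathbb E\,\ell(\xi)^2<\infty$.

This is stronger than the Lipschitz-in-the-mean condition of [19].

**Assumption 2.** $\mathcal X$ is semialgebraic. The regularizer $h:\mathcal X\to\mathbb R$ is continuous, $K$-strongly convex, and definable in an o-minimal expansion of the real field [9].

Functions built from semialgebraic operations, exponentials and logarithms are definable. Assumption 2 therefore covers lazy projected gradient descent on any semialgebraic $\mathcal X$, exponential weights, Tsallis regularization and matrix exponential weights. It excludes barriers that are infinite on the boundary.

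### 2.1 Stochastic Mirror Descent

With $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$, the algorithm of [19] is

$$X_n=Q(Y_n),\qquad Y_{n+1}=Y_n-\alpha_{n+1}\nabla G(X_n;\xi_{n+1}). \tag{SMD}$$

The samples are i.i.d. and independent of $Y_0$, and $\mathcal F_n$ is the natural filtration. The step-sizes are deterministic and positive, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. We write $t_n=\sum_{k\le n}\alpha_k$.

**Assumption 3.** $Y_n$ has a Lebesgue density for all large $n$.

*Remark 2.1.* Assumption 3 holds for every initialization if $\nabla G(x;\xi)$ has a density for each $x$. It also holds if $Y_0$ has a density and $\alpha_n\ell(\xi)<K$ almost surely for all $n$, because each update is then the identity plus a contraction. The second case allows finite-sum sampling and exact gradients.

Put $\sigma(y)=\max_{x\in\mathcal X}\langle y,x\rangle$ and $\Omega=\max h-\min h$. We use two standard inequalities:

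$$\langle y-y',Q(y)-Q(y')\rangle\ge K\|Q(y)-Q(y')\|^2,\qquad \langle y,Q(y)\rangle\ge\sigma(y)-\Omega. \tag{2.1}$$

### 2.2 Generic Problems

**Definition 2.1.** A property holds *generically in degree $m$* if, for every $C^\infty$ function $g_0$, it holds for $g=g_0+q$ for Lebesgue almost every polynomial $q$ of degree at most $m$. We call $\mathcal X$ *simple* if it is a polytope or is strictly convex.

*Example 2.1 (Beyond coherence).* On the unit disc, let $g(x)=-x_2-\beta x_1^2/2$ and $\bar x=(0,1)$. Along the circle,
$$\langle\nabla g(x),x-\bar x\rangle=(\tfrac12-\beta)x_1^2+O(x_1^4).$$
For $\frac12<\beta<1$, the point $\bar x$ is the only stationary point, yet coherence fails in each of its neighborhoods. For $\beta>1$, it is a boundary saddle between two global minimizers.

## 3 Stabilization of SMD

As preparation, we show that the iterates have a limit. Definability of $h$ and Assumption 3 are not needed in this section. All proofs are in the supplement.

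**Proposition 3.1.** *Under Assumptions 1–2, the following hold almost surely. The values $g(X_n)$ converge. If $X_n\to\bar x$, then $Y_n/t_n\to-\nabla g(\bar x)$ and $\bar x$ is stationary.*

**Theorem 3.2.** *Under Assumption 2, there is $m=m(\mathcal X)$ such that, generically in degree $m$, every run satisfying Assumption 1 converges almost surely. One can take $m=1$ if $\mathcal X$ is simple.*

## 4 Global Convergence Results

### 4.1 Avoidance of Saddle Points

For $\varepsilon\ge0$, define

$$P_\varepsilon(z)=\arg\min_{x\in\mathcal X}\{\varepsilon h(x)+\tfrac12\|x-z\|^2\},\qquad U_\varepsilon(z)=z-P_\varepsilon(z).$$

The variable $z_n=X_n+Y_n/t_n$ determines the state of SMD:

$$X_n=P_{1/t_n}(z_n),\qquad Y_n/t_n=U_{1/t_n}(z_n). \tag{4.1}$$

Stationary points correspond, through $\bar z=\bar x-\nabla g(\bar x)$, to zeros of Robinson's normal map $U_0+\nabla g\circ P_0$ [18].

Suppose $U_0$ is $C^3$ and has constant rank near $\bar z$. The matrix $N=DU_0(\bar z)$ is symmetric with $0\preceq N\preceq I$. Let $E$ be its range and $F$ its kernel, with orthogonal projections $\pi_E,\pi_F$. Geometrically, $F$ consists of the directions along the face of $\mathcal X$ exposed by $U_0(\bar z)$.

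By the rank theorem, the local image of $U_0$ is a piece of the graph of a map $\psi:E\to F$ whose derivative vanishes at $\pi_EU_0(\bar z)$. Cut off $\psi$ away from this point so that it is $C^3$ with compact support, and set

$$B(u)=\pi_Fu-\psi(\pi_Eu).$$

**Definition 4.1.** Such a point $\bar z$ is *regular* if, on a fixed neighborhood of it, $U_\varepsilon$ and $\varepsilon^{-1}B\circ U_\varepsilon$ are $C^1$ for small $\varepsilon$ and converge in $C^1$ as $\varepsilon\downarrow0$.

A stationary point $\bar x$ with Hessian $H=\nabla^2g(\bar x)$ is *nondegenerate* if $\bar z=\bar x-\nabla g(\bar x)$ is regular and both $N+H(I-N)$ and the block $H_{FF}=\pi_FH|_F$ are invertible. Conditions on a zero-dimensional block are vacuous.

**Lemma 4.2.** *Under Assumption 2, generically in any degree $m\ge2$, there are finitely many stationary points and all are nondegenerate. If $\mathcal X$ is simple, this also holds in degree 1.*

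**Theorem 4.3.** *Under Assumptions 1–3, let $\bar x$ be a nondegenerate stationary point that is not a strict local minimizer. Then $\mathbb P(X_n\to\bar x)=0$.*

*Remark 4.1.* The proof has four steps. Its invariant cones come from classical stable manifold theory, although no invariant manifold is constructed.

1. With $u_n=Y_n/t_n$, the pair $(\pi_Eu_n,\,t_nB(u_n))$ gives coordinates that stay nonsingular as $n\to\infty$.
2. These coordinates move with step-sizes $\alpha_n/t_n$ and $\alpha_n$, respectively. If both time scales are stable, then $\bar x$ is a strict local minimizer.
3. Otherwise, two runs displaced in an unstable direction at time $n_0$ both stay near $\bar z$ with probability $O(\sum_{n>n_0}\alpha_n^2)$, uniformly in the size of the displacement.
4. Letting the displacement vanish transfers this bound to a single run.

### 4.2 Almost Sure Convergence to Minimizers

**Theorem 4.4.** *Let $\mathcal X$ and $h$ satisfy Assumption 2. There is $m=m(\mathcal X)$ such that, generically in degree $m$, every run of SMD satisfying Assumptions 1 and 3 converges almost surely to a strict local minimizer of* (Opt). *If $\mathcal X$ is simple, one can take $m=1$.*

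The exceptional perturbations depend only on $\mathcal X$, $h$ and $g_0$. They do not depend on the samples, the step-sizes or the initialization.

**Corollary 4.5.** *For the generic objectives of Theorem 4.4, the following are equivalent:*

1. *Every local minimizer of* (Opt) *is global.*
2. *Every run satisfying Assumptions 1 and 3 converges almost surely to a global minimizer.*

*Example 4.1 (Potential games).* In a finite potential game, $\mathcal X$ is a product of simplices and the negative potential $g$ is multilinear. Its strict local minimizers are strict Nash equilibria. A linear perturbation adds a constant to the payoff of each action. For almost every choice of these constants, SMD under Assumptions 1–3 therefore converges almost surely to a strict Nash equilibrium. The players may use different regularizers.

---

# Supplementary Material

We use the standard cell decomposition and dimension theory of semialgebraic and definable sets [4, 9]. In particular, finitely many definable sets and functions admit a finite cylindrical decomposition into $C^k$ cells on which the functions are $C^k$. One may take $k=\infty$ in the semialgebraic case. Bounded definable functions of one variable have one-sided limits.

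## A Stabilization of SMD

Write $v=-\nabla g$, and let $L>0$ be a Lipschitz constant of $v$ on $\mathcal X$.

### A.1 Proof of Proposition 3.1

We average the noise as in [6], and then use a perturbed form of the descent inequality in [1]. Set $M_0=0$ and

$$M_{n+1}=(1-\alpha_{n+1})M_n+\alpha_{n+1}\big(\nabla g(X_n)-\nabla G(X_n;\xi_{n+1})\big).$$

Once $\alpha_{n+1}\le1$,

$$\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le(1-\alpha_{n+1})\|M_n\|^2+C\alpha_{n+1}^2. \tag{A.1}$$

Supermartingale convergence gives $\sum\alpha_{n+1}\|M_n\|^2<\infty$ and $M_n\to0$ almost surely.

Put $y_n=Y_n-M_n$ and $x_n=Q(y_n)$. Then $X_n-x_n\to0$, and

$$y_{n+1}=y_n+\alpha_{n+1}(v(x_n)+e_n),\qquad\|e_n\|\le(1+L/K)\|M_n\|.$$

For $\alpha_{n+1}\le K/(2L)$, smoothness, (2.1) and Young's inequality give

$$g(x_{n+1})\le g(x_n)-\frac{K}{2\alpha_{n+1}}\|x_{n+1}-x_n\|^2+\frac{\alpha_{n+1}}K\|e_n\|^2. \tag{A.2}$$

Hence $g(x_n)$ has a limit $c$, and $\sum\|x_{n+1}-x_n\|^2/\alpha_{n+1}<\infty$.

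Interpolate linearly with $y(t_n)=y_n$, and let $x(t)=Q(y(t))$. Then

$$\dot y(t)=v(x(t))+o(1),\qquad g(x(t))\to c,\qquad \operatorname{diam}x([t,t+T])\to0 \tag{A.3}$$

for each fixed $T$, the last by Cauchy–Schwarz. If $X_n\to\bar x$, the first relation gives $Y_n/t_n\to v(\bar x)$. Dividing the second inequality of (2.1) by $t_n$ then yields $\langle v(\bar x),\bar x\rangle=\sigma(v(\bar x))$, which is stationarity. ∎

### A.2 Proof of Theorem 3.2

**Step 1: the generic condition.** A *blow-up* is a locally uniform limit $\varphi$ of functions

$$w\mapsto\frac{\sigma(y_k+\lambda_kw)-\sigma(y_k)}{\lambda_k},\qquad y_k\in\mathbb R^d,\ \lambda_k>0. \tag{A.4}$$

It is convex, and its subgradients lie in $\mathcal X$.

Call a continuous function $\varphi$ a *root* of a nonzero polynomial $R$ if $R(w,\varphi(w))\equiv0$. Being semialgebraic, $\sigma$ is a root of some $R$, of degree $D$. By translating, rescaling and normalizing $R$, and passing to a limit, we see that every blow-up is a root of a polynomial of degree at most $D$.

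Take a cylindrical decomposition adapted to the zero set of the general polynomial of degree at most $D$, with its coefficients ordered first. Fix a nonzero polynomial. Over each open cell of $w$-space, its zero set consists of finitely many disjoint continuous graphs. A root selects one graph over each such cell, and these choices determine it by continuity. Thus each polynomial has at most $J_0=J_0(d,D)$ roots. Moreover, the convex roots form a semialgebraic family, with a parameter space of some dimension $k_0$.

Partition each graph $\{(u,x):x\in\partial\varphi(u)\}$ into finitely many smooth embedded manifolds $\mathcal M$ on which the projection to $x$ has constant rank. This can be done semialgebraically in the parameter: decompose into cells, refine by rank, and repeat on the pieces of smaller fiber dimension. Define

$$\Lambda_\varphi=\bigcup_{\mathcal M}\{(x,\zeta):\ (u,x)\in\mathcal M\text{ and }\zeta\perp dx(T_{(u,x)}\mathcal M)\text{ for some }u\}.$$

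By the rank theorem, this set is covered by countably many conormal bundles. Hence $\dim\Lambda_\varphi\le d$. We require:

> **(G)** For every blow-up $\varphi$ and every $c$, only countably many $x\in\mathcal X$ satisfy $g(x)=c$ and $(x,\nabla g(x))\in\Lambda_\varphi$.

Let $s=k_0+2$ and $m=2s-1$. Consider tuples $(x_i,c_i,\zeta_i)_{i\le s}$ with distinct $x_i$, equal $c_i$, and all $(x_i,\zeta_i)$ in a common $\Lambda_\varphi$. They form a semialgebraic set of dimension at most $k_0+1+sd<s(d+1)$.

Polynomials of degree at most $m$ interpolate arbitrary values and gradients at $s$ distinct points. So the conditions $(g_0+q)(x_i)=c_i$ and $\nabla(g_0+q)(x_i)=\zeta_i$ are $s(d+1)$ independent affine conditions on $q$. The pairs (tuple, $q$) satisfying them form finitely many manifolds of dimension smaller than that of the space of $q$. Their projection is null, so (G) is generic in degree $m$.

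For simple sets we choose the partitions more economically.

- If $\mathcal X$ is a polytope, each blow-up is a maximum of affine functions whose slopes are vertices. Partition its subdifferential graph into products of relatively open polyhedra, according to active sets and faces. Then $\Lambda_\varphi$ lies in the union of the conormal bundles of affine hulls of vertex sets.
- If $\mathcal X$ is strictly convex, pass to a subsequence in (A.4). If $\|y_k\|/\lambda_k\to\infty$, the blow-up is linear and (G) is trivial for it. Otherwise it is a translate of $\sigma$ up to a constant, and we translate a fixed partition.

In both cases, one semialgebraic set $\Lambda$ of dimension at most $d$ contains all the relevant $\Lambda_\varphi$. Sard's theorem for $(x,\zeta)\mapsto\zeta-\nabla g_0(x)$ on the cells of $\Lambda$ gives (G) for almost every linear perturbation.

Now assume (G), and fix a path satisfying (A.3). Suppose, for a contradiction, that it does not converge.

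**Step 2: passages.** There are intervals $I_k=[a_k,a_k+\lambda_k]$ with $a_k\to\infty$ and $\liminf\operatorname{diam}x(I_k)>0$. By (A.3), $\lambda_k\to\infty$. After taking a subsequence:

- the functions (A.4) centered at $y(a_k)$ converge to a blow-up $\varphi$;
- the curves $\tau\mapsto(y(a_k+\lambda_k\tau)-y(a_k))/\lambda_k$ converge uniformly on $[0,1]$ to a curve $u$;
- the graphs of $\tau\mapsto x(a_k+\lambda_k\tau)$ converge in Hausdorff distance to a set $Z$.

Call any such sequence a *passage*. Its *trace* is the projection of $Z$ to $\mathcal X$, a connected set with more than one point. Since $\Omega/\lambda_k\to0$, (2.1) and (A.3) show that the fibers of $Z$ satisfy

$$\emptyset\ne Z_\tau\subset\partial\varphi(u(\tau))\cap\{g=c\}.$$

Call $\tau$ a *jump* if $Z_\tau$ is not a singleton. On an interval without jumps, $Z_\tau=\{\chi(\tau)\}$ with $\chi$ continuous, and $\dot u=v(\chi)$.

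**Step 3: $\chi$ is constant on every open interval without jumps.** Otherwise, let $T$ be the set of times in this interval at which $\chi$ is not locally constant. It is nonempty, relatively closed, and has no isolated points. If an open subinterval $I$ meets $T$, then $\chi(T\cap I)=\chi(I)$ is uncountable.

Put $z(\tau)=(u(\tau),\chi(\tau))$. By Baire's theorem, a nonempty relatively open part of $T$ is mapped into one manifold $\mathcal M$. We adapt an idea from Morse's analysis of critical sets [13]. Choose a nonempty relatively open $T_1\subset T$ and a smooth embedded submanifold $\mathcal S\subset\mathcal M$ containing $z(T_1)$, with $\dim\mathcal S$ minimal.

A smooth function on an open part of $\mathcal S$ that vanishes on $z(T_1)$ has zero differential at those points. If not, the implicit function theorem would give a smaller manifold. By iteration, it vanishes there to infinite order.

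Let $\tau_0\in T_1$ maximize the rank of $du|_{\mathcal S}$ at $z(\tau_0)$. Such times form a relatively open set. Choose coordinates $(s,s')$ on $\mathcal S$ near $z(\tau_0)$, where $s$ is a maximal independent set of components of $u$. Then $\partial u/\partial s'$ vanishes on $z(T_1)$, and hence does so to infinite order. For pairs of times in $T_1$ tending to $\tau_0$, the increments therefore satisfy

$$\Delta u=\big(\partial_su(z(\tau_0))+o(1)\big)\Delta s+O(\|\Delta z\|^{2d+1}),\qquad\|\Delta s\|=O(|\Delta\tau|). \tag{A.5}$$

We can choose these pairs so that $\|\Delta z\|^{2d+1}=o(|\Delta\tau|)$:

- If gaps of $T$ shrink to $\tau_0$, use their endpoints. There $\Delta\chi=0$, so $\|\Delta z\|=O(|\Delta\tau|)$.
- Otherwise $T$ contains an interval with endpoint $\tau_0$. Among $n+1$ equally spaced times in such an interval of length $\delta$, two have $\|\Delta z\|=O(n^{-1/(2d)})$ and $|\Delta\tau|\ge\delta/n$. Let $n\to\infty$ and then $\delta\to0$.

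Dividing (A.5) by $\Delta\tau$ shows that some $\omega=(\omega_u,\omega_x)\in T_{z(\tau_0)}\mathcal S$ has $\omega_u=v(\chi(\tau_0))$. Since $g-c$ vanishes on $z(T_1)$, its differential annihilates $\omega$. That is, $\langle\omega_u,\omega_x\rangle=0$.

The form $(\omega,\omega')\mapsto\langle\omega_u,\omega'_x\rangle$ on $T\mathcal M$ is symmetric, because $\langle x,du\rangle=d(\varphi(u))$ on $\mathcal M$. It is positive semidefinite by monotonicity of $\partial\varphi$. Thus $\omega$ lies in its kernel, which means $(\chi(\tau_0),\nabla g(\chi(\tau_0)))\in\Lambda_\varphi$. As $\tau_0$ varies, this gives uncountably many points and contradicts (G).

In particular, every passage has a jump.

**Step 4: a minimal passage exists.** The *range* of a passage is the compact convex set $\mathcal K=\operatorname{cl}\operatorname{dom}\varphi^*$, which is also the closure of $\partial\varphi(\mathbb R^d)$.

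A *subpassage* is a passage with $I'_k\subset I_k$ along a subsequence. We may assume $(a_k'-a_k)/\lambda_k\to\tau$ and $\lambda_k'/\lambda_k\to\rho$. If $\rho>0$, its blow-up $\varphi'$ is a translated rescaling of $\varphi$, so $\mathcal K'=\mathcal K$. If $\rho=0$, monotonicity of convex difference quotients bounds $\varphi'$ by the directional derivative of $\varphi$ at $u(\tau)$. In that case

$$\mathcal K'\subset\partial\varphi(u(\tau))\subset\mathcal K. \tag{A.6}$$

We claim that chains of subpassages with strictly decreasing ranges have bounded length. In such a chain, the lengths satisfy $\lambda_k^{j+1}/\lambda_k^j\to0$. Recenter all the blow-ups at the initial dual point $y_k$ of the innermost interval. Along a subsequence, this only translates them, so their ranges are unchanged. Expand

$$R(y_k+w,\sigma(y_k)+s)=\sum_{i=0}^Dc_{k,i}R_{k,i}(w,s),$$

where $c_{k,i}\ge0$ and $R_{k,i}$ is homogeneous of degree $i$ with unit norm. Passing to a further subsequence, assume that $R_{k,i}\to R_i$ and that the normalized vectors $(c_{k,i}(\lambda_k^j)^i)_i$ converge to $\beta^j$. The $j$th blow-up is then a root of $\sum_i\beta_i^jR_i$.

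If $j<j'$, $\beta_i^j>0$ and $\beta_{i'}^{j'}>0$, separation of scales forces $i'\le i$. So at most $D$ of the vectors $\beta^j$ have more than one nonzero entry. Every other blow-up is a root of one of the $R_i$. The chain therefore has length at most $D+(D+1)J_0$.

Consequently there is a *minimal* passage, all of whose subpassages have the same range $\mathcal K$. These subpassages are minimal too. A jump at $\tau$ produces a subpassage located at $\tau$ with $\rho=0$. By (A.6), every jump of a minimal passage satisfies $\partial\varphi(u(\tau))=\mathcal K$.

**Step 5: conclusion.** Let $\bar x$ lie in the trace of a minimal passage. We claim that $\bar x$ maximizes or minimizes $\langle v(\bar x),\cdot\rangle$ over $\mathcal K$. If not, there are $a,b\in\mathcal K$ with

$$\langle v(x),a-x\rangle>0>\langle v(x),b-x\rangle \tag{A.7}$$

throughout a small closed ball around $\bar x$. By continuity of $x(t)$, there is a subpassage inside this ball. Denote its limits again by $\varphi$ and $u$. Then $\langle u(\tau),a-b\rangle$ is strictly increasing.

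This subpassage has a jump $\tau_0$, where $\partial\varphi(u(\tau_0))=\mathcal K$. Hence
$$\varphi(u(\tau_0)+w)=\varphi(u(\tau_0))+\max_{x\in\mathcal K}\langle w,x\rangle.$$
For $\tau\ne\tau_0$, the set $\partial\varphi(u(\tau))$ cannot contain both $a$ and $b$, so there is no other jump. By Step 3, $\chi$ equals a constant $x'$ on an interval adjacent to $\tau_0$. There $u(\tau)-u(\tau_0)=(\tau-\tau_0)v(x')$. Thus $x'$ maximizes or minimizes $\langle v(x'),\cdot\rangle$ over $\mathcal K$, contrary to (A.7). This proves the claim.

Return to the original minimal passage. Each of its manifolds $\mathcal M$ projects into $\mathcal K$, so the claim gives $(\bar x,\nabla g(\bar x))\in\Lambda_\varphi$ on the whole trace. The trace is uncountable, contradicting (G). ∎

## B Global Convergence Results

### B.1 Proof of Lemma 4.2

**Step 1: definable limits.** Let $f(\varepsilon,z)$ be definable for $z$ in an open set, and bounded as $\varepsilon\downarrow0$ for each $z$. We show that it converges locally in $C^1$ on an open subset of full measure.

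Apply cell decomposition with $z$ ordered first. Over an open set of full measure, any definable function of $(\varepsilon,z)$ is $C^1$ on a band $0<\varepsilon<\rho(z)$, with $\rho$ positive and continuous. Let $f_0$ be the pointwise limit of $f$. Apply the band property to $f$ and to the positive function

$$\delta(\eta,z)=\sup\{\delta\le1:\ |f(\varepsilon,z)-f_0(z)|\le\eta\text{ for all }\varepsilon<\delta\}.$$

On small compact neighborhoods, $\delta(\eta,\cdot)$ has a positive minimum for all small $\eta$. So the convergence of $f$ is locally uniform there.

Apply the same argument to $\partial_if/\sqrt{1+(\partial_if)^2}$. Off a definable null set, $\partial_if$ converges locally uniformly, either to a finite limit or to $\pm\infty$ on an open set. The latter is incompatible with convergence of $f$. This proves the claim.

**Step 2: almost every point is regular.** Off a closed null set, $U_0$ is $C^3$ with locally constant rank. Cover this open set by countably many balls $O$ for which $\mathcal U=U_0(O)$ is a definable graph with local defining map $B$. We show that $B(U_\varepsilon(z))=O(\varepsilon)$ for each $z\in O$.

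Put $u=U_\varepsilon(z)$ and $x=P_\varepsilon(z)$. These tend to $U_0(z)$ and $P_0(z)$. Write $u=p+w$, where $p\in\mathcal U$ is the nearest point and $w\perp T_p\mathcal U$. Since $U_0$ is a submersion onto $\mathcal U$, we have $p=U_0(z')$ for some $z'\to z$.

The fiber $U_0^{-1}(p)=p+\{x':p\in\mathrm{NC}(x')\}$ is closed and convex. Inside $O$, it is a manifold without boundary, with tangent space $\ker DU_0(z')=(T_p\mathcal U)^\perp$. It therefore contains $(z'+(T_p\mathcal U)^\perp)\cap O$.

If $w\ne0$, it follows that $x'=P_0(z')+\rho w/\|w\|$ maximizes $\langle p,\cdot\rangle$ over $\mathcal X$, for a fixed $\rho>0$. Since $x=Q(u/\varepsilon)$, (2.1) gives

$$\varepsilon\Omega\ge\langle u,x'-x\rangle\ge\langle w,x'-x\rangle\ge(\rho-o(1))\|w\|.$$

Thus $B(u)=O(\varepsilon)$, and Step 1 applies to both $U_\varepsilon$ and $\varepsilon^{-1}B\circ U_\varepsilon$.

By Hadamard's lemma, any other $C^3$ local defining map of $\mathcal U$ equals $A(u)B(u)$ for a $C^2$ matrix $A$. The convergence therefore holds for the defining map of Definition 4.1 as well. Hence the regular points contain an open set of full measure.

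**Step 3: perturbation.** Write $q=q'+\langle c,\cdot\rangle$, where $q'$ has no linear term. A point $z$ is a zero of the normal map exactly when

$$c=-U_0(z)-\nabla(g_0+q')(P_0(z)). \tag{B.1}$$

Let $m\ge2$ and fix a regular $z$. The product $\det H_{FF}\cdot\det(N+H(I-N))$ is a polynomial in $q'$. It is nonzero, since it equals 1 when $H=I$. By Fubini's theorem, the pairs $(z,q')$ that violate regularity or invertibility form a null set. The map $(z,q')\mapsto(c,q')$ is locally Lipschitz between spaces of equal dimension, so their image is null.

For $m=1$, apply Sard's theorem to (B.1) on the open set of Step 2, and discard the Lipschitz image of its complement. For almost every $c$, all zeros are regular and $N+H(I-N)$ is invertible. On a polytope, $N$ is an orthogonal projection, so the determinant of this matrix is $\det H_{FF}$. On a strictly convex set, $F$ is $\{0\}$ or $\mathbb R^d$. In both cases $H_{FF}$ is invertible too.

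Finally, the zeros of the normal map are isolated and form a compact set, so they are finite in number. ∎

### B.2 Proof of Theorem 4.3

**Step 1: coordinates.** Define

$$\Theta_\varepsilon(z)=(a,b)=\big(\pi_EU_\varepsilon(z),\ \varepsilon^{-1}B(U_\varepsilon(z))\big).$$

By regularity, $\Theta_\varepsilon\to\Theta_0$ in $C^1$ near $\bar z$. The derivative $D\Theta_0(\bar z)$ sends a vector $\delta z$ to

$$\delta a=N\delta z,\qquad\delta b=B_F\,\pi_F\delta z+C_0\,\delta a$$

for some linear maps $B_F$ and $C_0$. We claim that $B_F$ is symmetric positive definite.

The matrix $N_\varepsilon=DU_\varepsilon(\bar z)$ is symmetric. Strong convexity gives $N_\varepsilon\succeq\frac{\varepsilon K}{1+\varepsilon K}I$. Since $\pi_EN$ is onto $E$, each $\eta\in F$ is a limit of vectors $\eta_\varepsilon$ with $\pi_EN_\varepsilon\eta_\varepsilon=0$. As $DB$ is the identity on $F$, we get $B_F\eta=\lim N_\varepsilon\eta_\varepsilon/\varepsilon$. Therefore

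$$\langle\eta',B_F\eta\rangle=\lim\varepsilon^{-1}\langle\eta'_\varepsilon,N_\varepsilon\eta_\varepsilon\rangle,$$

which proves the claim. In particular, $D\Theta_0(\bar z)$ is invertible.

Set

$$S=B_F^{-1},\quad \Sigma=(N|_E)^{-1}-I\succeq0,\quad \widehat H=H_{EE}-H_{EF}H_{FF}^{-1}H_{FE},\quad J=I+\widehat H\Sigma.$$

Introduce the linear coordinates

$$p=N\delta z,\qquad r=\pi_F\delta z+H_{FF}^{-1}H_{FE}\Sigma p.$$

Equivalently, $p=\delta a$ and $r=S\,\delta b+C_1\delta a$ for a fixed linear map $C_1$. With $\delta u=N\delta z$ and $\delta x=(I-N)\delta z=\Sigma p+\pi_F\delta z$, we have

$$\pi_E(\delta u+H\delta x)=Jp+H_{EF}r,\qquad \pi_F(\delta u+H\delta x)=H_{FF}r. \tag{B.2}$$

The matrix $J$ has the same eigenvalues as the symmetric matrix $\widetilde J=I+\Sigma^{1/2}\widehat H\Sigma^{1/2}$. They are nonzero by (B.2) and nondegeneracy.

**Step 2: $H_{FF}$ or $J$ has a negative eigenvalue.** Suppose not. Then

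$$\langle\delta x,\delta u+H\delta x\rangle=\langle\Sigma^{1/2}p,\widetilde J\,\Sigma^{1/2}p\rangle+\langle r,H_{FF}r\rangle>0\quad\text{whenever }\delta x\ne0. \tag{B.3}$$

Since $\bar x$ is not a strict local minimizer, $g$ has a minimizer $x_\rho\ne\bar x$ on $\mathcal X\cap\{\|x-\bar x\|\le\rho\}$ for every $\rho>0$. Put $\bar u=-\nabla g(\bar x)$. Optimality gives $u_\rho\in\mathrm{NC}(x_\rho)$ and $\mu_\rho\ge0$ with

$$(u_\rho-\bar u)+\big(\nabla g(x_\rho)-\nabla g(\bar x)\big)=-\mu_\rho(x_\rho-\bar x).$$

Monotonicity of the normal cone implies $\mu_\rho\le L$, so $\|u_\rho-\bar u\|\le2L\|x_\rho-\bar x\|$. Divide by $\|x_\rho-\bar x\|$ and pass to a subsequential limit, using $x_\rho=P_0(x_\rho+u_\rho)$. We obtain a vector $\delta z$ with $\|\delta x\|=1$ and $\langle\delta x,\delta u+H\delta x\rangle\le0$. This contradicts (B.3).

**Step 3: two runs separate.** Put $u_n=Y_n/t_n$, $\gamma_n=\alpha_n/t_n$ and

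$$\theta_n=(a_n,b_n)=(\pi_Eu_n,\ t_nB(u_n))=\Theta_{1/t_n}(z_n).$$

We have $\sum\gamma_n=\infty$ because $t_n\to\infty$. With $V=u_n+\nabla G(X_n;\xi_{n+1})$, the algorithm reads $u_{n+1}=u_n-\gamma_{n+1}V$. Hence

$$\begin{aligned}a_{n+1}&=a_n-\gamma_{n+1}\pi_EV,\\ b_{n+1}&=b_n+\frac{\alpha_{n+1}}{t_n}b_n-\alpha_{n+1}\int_0^1DB(u_n-s\gamma_{n+1}V)V\,ds.\end{aligned} \tag{B.4}$$

Start two runs from deterministic states at time $n_0$ and drive them by the same samples. Write $\delta$ for differences between the runs, and put

$$\Delta_n=(p_n,r_n)=(\delta a_n,\ S\,\delta b_n+C_1\delta a_n).$$

Suppose both runs have $z_n$ in a small ball $O$ around $\bar z$. Below, $o(1)$ denotes $\mathcal F_n$-measurable quantities that can be made uniformly small by shrinking $O$ and increasing $n_0$. Other constants do not depend on these choices.

Step 1 and $C^1$ convergence give $\delta\theta_n=(D\Theta_0(\bar z)+o(1))\delta z_n$. Thus $\|\Delta_n\|$ is comparable to $\|\delta z_n\|$.

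Write $\ell=\ell(\xi_{n+1})$. Then $\|V\|\le C\ell$ and $\|\delta V\|\le C\ell\|\Delta_n\|$. The first three derivatives of $B$ are bounded. Replacing the integral in (B.4) by $DB(u_n)V$ therefore changes $\delta b_{n+1}$ by at most $C\alpha_{n+1}\gamma_{n+1}\ell^2\|\Delta_n\|$.

The conditional mean $\bar V=u_n+\nabla g(X_n)$ satisfies

$$\bar V=o(1),\qquad\delta\bar V=(N+H(I-N)+o(1))\delta z_n.$$

Also $DB(u_n)=\pi_F+o(1)$. Using (B.2) and $\gamma_{n+1}=o(1)\alpha_{n+1}$, we obtain

$$\Delta_{n+1}=\Delta_n+d_n+\zeta_{n+1}+O(\alpha_{n+1}^2\ell^2\|\Delta_n\|). \tag{B.5}$$

Here $\mathbb E[\zeta_{n+1}\mid\mathcal F_n]=0$ and $\|\zeta_{n+1}\|\le C\alpha_{n+1}\ell\|\Delta_n\|$. The drift is

$$d_n=\Big(-\gamma_{n+1}\big[Jp_n+H_{EF}r_n+o(1)\|\Delta_n\|\big],\ -\alpha_{n+1}\big[SH_{FF}r_n+o(1)\|\Delta_n\|\big]\Big).$$

Both $-J$ and $-SH_{FF}$ have real nonzero eigenvalues. Split $p=p_++p_-$ and $r=r_++r_-$ along their expanding and contracting spectral subspaces. On each subspace, choose an inner product for which the operator's quadratic form is definite, of the corresponding sign. Denote the resulting norms by $|\cdot|$. By Step 2, there are two cases.

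*Fast instability.* If $H_{FF}$ has a negative eigenvalue, set
$$w=r_+,\qquad f_1=\frac{|r_-|^2+\|p\|^2}{|w|^2},\qquad f_2=0.$$

*Slow instability.* Otherwise $r_+=0$ and $J$ has a negative eigenvalue. For a small constant $\kappa>0$, set
$$w=p_+,\qquad f_1=\frac{|p_-|^2}{|w|^2},\qquad f_2=\frac{|r|^2}{\kappa^2|w|^2}.$$

In both cases, let $f_0=\log|w|^2$ and $\mathcal C=\{w\ne0,\ f_1\le1,\ f_2\le1\}$. On $\mathcal C$ we have $\|\Delta\|\le C|w|$. We claim that, for some $c>0$ and all $\Delta_n\in\mathcal C$,

$$Df_0\,d_n\ge c\gamma_{n+1},\qquad Df_i\,d_n\le0\ \text{ if }f_i\ge\tfrac14\quad(i=1,2). \tag{B.6}$$

In the fast case, the derivative of $|w|^2$ along $d_n$ is at least $c\alpha_{n+1}|w|^2$. The derivative of the numerator of $f_1$ is at most $o(1)\alpha_{n+1}|w|^2$. This gives (B.6).

In the slow case,

$$\begin{aligned}D(|w|^2)\,d_n&\ge\gamma_{n+1}(c-C\kappa-o(1))|w|^2,\\ D(|p_-|^2)\,d_n&\le\gamma_{n+1}\big(-c|p_-|^2+(C\kappa+o(1))|w|^2\big),\\ D(|r|^2)\,d_n&\le\alpha_{n+1}\big(-c|r|^2+o(1)|w|^2\big).\end{aligned}$$

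Choosing first $\kappa$, and then $O$ and $n_0$, gives (B.6) again.

Start with a nonzero $\Delta_{n_0}$ whose only component is $w$, so that $f_1=f_2=0$. Stop when either run leaves $O$ or $\Delta_n$ leaves $\mathcal C$. By homogeneity, the three stopped martingales $\sum Df_i(\Delta_n)\zeta_{n+1}$ have increments bounded by $C\alpha_{n+1}\ell$.

Fix a small $\eta>0$. Let $\mathcal G$ be the event that these martingales stay within $\eta$ of zero and that $\sum_{n>n_0}\alpha_n^2\ell(\xi_n)^2\le\eta$. Doob's and Markov's inequalities give

$$\mathbb P(\mathcal G^c)\le C_\eta\sum_{n>n_0}\alpha_n^2.$$

On $\mathcal G$, each step up to the stopping time has relative size $O(\sqrt\eta)$. Taylor's formula and (B.5) then yield

$$f_i(\Delta_{n+1})-f_i(\Delta_n)=Df_i\,d_n+Df_i\,\zeta_{n+1}+O(\alpha_{n+1}^2\ell^2).$$

Over any stretch of time, the last two terms sum to $O(\eta)$. For $i=1,2$, consider the time since $f_i$ was last below $\frac14$. By (B.6), $f_i\le\frac14+O(\sqrt\eta)<1$. So $\Delta_n$ cannot leave $\mathcal C$ while both runs remain in $O$.

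If both remained in $O$ forever on $\mathcal G$, then (B.6) and $\sum\gamma_n=\infty$ would force $f_0(\Delta_n)\to\infty$. This is impossible, since $\|\Delta_n\|\le C\operatorname{diam}O$. Hence

$$\mathbb P(\text{both runs stay in }O\text{ for all }n\ge n_0)\le C_\eta\sum_{n>n_0}\alpha_n^2, \tag{B.7}$$

uniformly in the starting state and in the size of the displacement.

**Step 4: one run escapes.** The map $Y_{n_0}\mapsto\theta_{n_0}$ is a diffeomorphism. By Assumption 3, $\theta_{n_0}$ has a density $\varpi$ for large $n_0$. It is independent of the future samples $\omega$.

Let $I(\theta,\omega)$ indicate that the run started from $\theta$ at time $n_0$ stays in $O$ forever. Let $e$ be a displacement of $\theta$ of the kind used in Step 3. By (B.7), for every $s\ne0$,

$$\mathbb E\int\varpi(\theta)\,I(\theta,\omega)\,I(\theta+se,\omega)\,d\theta\le C_\eta\sum_{n>n_0}\alpha_n^2.$$

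Translations are continuous in $L^1_{\mathrm{loc}}$. Letting $s\to0$ and using dominated convergence gives

$$\mathbb P(z_n\in O\text{ for all }n\ge n_0)\le C_\eta\sum_{n>n_0}\alpha_n^2.$$

The events on the left increase with $n_0$, while the bound tends to zero. They therefore all have probability zero. By Proposition 3.1, $X_n\to\bar x$ implies $z_n\to\bar z$ almost surely, which completes the proof. ∎

### B.3 Proofs of Theorem 4.4 and Corollary 4.5

Take the degree $m$ constructed in A.2. It is 1 for simple sets and at least 3 otherwise. Discard the null sets of Theorem 3.2 and Lemma 4.2. Almost surely, $X_n$ converges to one of finitely many nondegenerate stationary points. Theorem 4.3 excludes each one that is not a strict local minimizer. This proves Theorem 4.4 and the implication $1\Rightarrow2$ of Corollary 4.5.

Conversely, let $\bar x$ be a local minimizer that is not global. It is strict, since otherwise local minimizers, and hence stationary points, would accumulate at it. Choose $\rho,\mu>0$ such that, on $\mathcal X$, we have $g\ge g(\bar x)$ within distance $2\rho$ of $\bar x$ and $g\ge g(\bar x)+\mu$ at distances between $\rho$ and $2\rho$.

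The range of $Q$ contains the interior of $\mathcal X$. So we can choose $Y_0$ with $\|Q(Y_0)-\bar x\|<\rho$ and $g(Q(Y_0))<g(\bar x)+\mu/2$. Use additive Gaussian gradient noise, which satisfies Assumptions 1 and 3.

By (A.1), $\mathbb E\sum\alpha_{n+1}\|e_n\|^2\le C\sum\alpha_n^2$ when all steps are at most 1. If $\sum\alpha_n^2$ is small enough, then with probability at least $\frac12$ the errors in (A.2) total less than $\mu/2$ and every step of $x_n$ is shorter than $\rho$. On this event, $x_n$ can neither enter nor jump over the annulus. Hence $\lim g(X_n)\ge g(\bar x)>\min_{\mathcal X}g$, and statement 2 fails. ∎
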